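\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\bu}{\mathbf{u}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lim}{Lim}

\begin{document}

\title{Lattices of Cities as Late-Date Productivity Optima in the Nonlocal Spatial Ramsey Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

Spatial versions of the Ramsey model usually take productivity as given (cf.\ \citealp{brito}, \citealp{boucekkine}). \citet{frerick,frerickb} make it endogenous. Their rate of productivity growth is the quotient of two Gaussian averages of nominal capital, a narrow one of width $\mu$ and a wide one of width $\varepsilon$. A location thus gains from capital nearby and loses from capital at intermediate distances. The existence theory of \citet{frerick} rests on the pointwise bound $(\varepsilon/\mu)^n$ for this rate. The bound is approached only at a place which holds almost all the capital of its surroundings, so it cannot be approached everywhere at once. This suggests a question which, as far as we know, has not been asked. How should capital be spread over a homogeneous plain to make the mean productivity at a given date $t$ as large as possible?\\

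We answer it for all sufficiently large $t$, provided that the capital endowment per unit of land is at least $\xi t^2$, where $\xi\ge0$ is the regularization constant of the model. In the plane, the maximum over all positive measures within the endowment is attained by {\em equal point masses on a hexagonal lattice}, with spacing close to $\varepsilon\sqrt{2\log t}$. This holds exactly at each such date, and every periodic maximizer has this form. The same is true in dimensions $1$, $8$ and $24$, with the integers, the $E_8$ lattice and the Leech lattice (Theorem \ref{main}). In every dimension, the leading asymptotics of the maximum is given by the sphere packing density (Theorem \ref{asym}). These are static results. We do not claim that solutions of the capital accumulation equation approach the lattice.\\

A hexagonal array of towns is the basic pattern of central place theory (cf.\ \citealp{christaller}, \citealp{losch}). Its classical optimality proofs start from point facilities and transport costs (cf.\ \citealp{fejes}, \citealp{bollobas}), while \citet{ikeda} and \citet{osawa} obtain hexagonal agglomerations on finite grids. Mathematically, the closest results are crystallization theorems. \citet{theil} treats pair potentials in the plane. \citet{bourne} and \citet{cristoferi} allow the number and the masses of the points to vary, for transport energies defined on atomic measures. For equal particles with Gaussian pair interaction, the optimality of the $E_8$ and Leech lattices is due to \citet{universal}, and the planar case is treated in the preprint \citet{openai}. These theorems do not cover our problem. Mean productivity is not a pair energy, and diffuse distributions compete with atomic ones. That capital gathers in points of equal size is part of what has to be proved.\\

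As in \citet{theil}, we separate nearest neighbor terms from longer range terms and charge the errors to defects. In dimensions $8$ and $24$ we use the functions of \citet{viazovska} and \citet{leech}, together with the integrality argument of \citet[Section 8]{elkies}. \citet{boroczky} turned that argument into a stability theorem for hard spheres, and Lemma \ref{packing} is a variant which allows small overlaps. The main new step is a comparison of an arbitrary measure with an atomic one whose error vanishes at the lattice (Lemmas \ref{compare} and \ref{site}).

\section{The Model}

The capital stock $k$ in \citet{frerick} solves
\[k_t-\mathcal L(k)+\delta k-P(k)\,p(k)=-c\qquad\text{on }\R^n,\]
with a local-nonlocal diffusion operator $\mathcal L$, depreciation rate $\delta$, bounded production function $p$ and consumption $c$. The productivity is
\begin{equation}\label{P}
P(k)(x,t)=A_0(x)\exp\left(\frac{(\Gamma_\mu*\phi(k))(x)}{(\Gamma_\varepsilon*\phi(k))(x)+\xi}\ t\right),
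\end{equation}
where $\Gamma_\sigma(z)=(2\pi\sigma^2)^{-n/2}e^{-|z|^2/(2\sigma^2)}$ and $\phi\ge0$ is the nominal function, typically an approximation of the absolute value. To model a homogeneous plain, we let $A_0$ be the indicator function of the ball $B_L=B(0,L)$, divide total productivity by $|B_L|$, and let $L\to\infty$. We regard nominal capital $\phi(k)\,dx$ as a measure.

\begin{definition}[Mean Productivity]
A nonzero positive Radon measure $f$ on $\R^n$ is {\rm admissible} for the endowment $K$ if $\limsup_{L\to\infty}f(B_L)/|B_L|\le K$. We put
\[P_f:=\exp\left(\frac{\Gamma_\mu*f}{\Gamma_\varepsilon*f+\xi}\ t\right),\qquad \langle P_f\rangle:=\limsup_{L\to\infty}\frac1{|B_L|}\int_{B_L}P_f\,dx,\]
and denote by $M(t)$ the supremum of $\langle P_f\rangle$ over all admissible $f$.
\end{definition}

\begin{ass}\label{ass}
The parameters satisfy $0<\mu<\varepsilon$, $\xi\ge0$, $K>0$ and $K\ge\xi t^2$.
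\end{ass}

For $\xi=0$, multiplying $f$ by a constant does not change $P_f$, and the endowment plays no role. We choose the unit of length such that $\varepsilon=1$, and set
\[T:=(\varepsilon/\mu)^nt,\quad b:=(\varepsilon/\mu)^2-1,\quad w(z):=e^{-|z|^2/2},\quad h(z):=1-e^{-b|z|^2/2}.\]
Radial functions are also read as functions of the radius. For $\zeta\ge0$ we define the {\em deficit}
\[D_f^\zeta:=\frac{(hw)*f+\zeta}{w*f+\zeta}\in[0,1].\]

\begin{lemma}\label{deficit}
With $\zeta_0:=(2\pi)^{n/2}\xi$ we have $P_f=e^T\exp(-TD_f^{\zeta_0})$. The deficit is nondecreasing in $\zeta$. For $x\in\R^n$, $\vartheta\in\R$ and $H(y):=(h(x-y)-\vartheta)w(x-y)$,
\begin{equation}\label{level}
D^\zeta_f(x)-\vartheta=\frac{\int H\,df+(1-\vartheta)\zeta}{(w*f)(x)+\zeta}.
\end{equation}
\end{lemma}

\begin{proof}
We have $\Gamma_\mu=(\varepsilon/\mu)^n(1-h)\Gamma_\varepsilon$ and $1-D_f^\zeta=(((1-h)w)*f)/(w*f+\zeta)$. This gives the first two claims. The third is a rearrangement of the definition.
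\end{proof}

From now on $T$ is large, and $c,C$ denote positive constants. These constants and all terms $o(1)$, which refer to $T\to\infty$, are uniform in $f$, $K$ and $\xi$. We put
\[\kappa:=\frac{\log^2T}{T},\qquad R:=T^{-2/5},\qquad I:=\left(\frac{2\pi}{bT}\right)^{n/2},\]
and let $d>0$ be any number with
\begin{equation}\label{range}
2\log T\le d^2\le2\log T+3\log\log T .
\end{equation}
Then $w(d)=T^{-1+o(1)}$ and $e^{Cd}=T^{o(1)}$, while $e^{-T\kappa}$ is smaller than every power of $T$. Since $h(z)=b|z|^2/2+O(|z|^4)$,
\begin{equation}\label{laplace}
\int_{B_R}e^{-Th(z)}\,dz=I\,(1+O(T^{-3/5})).
\end{equation}

\section{Concentration of Capital in Cities}

In this section the dimension is arbitrary. We first locate the places where the deficit is small.

\begin{lemma}\label{cities}
For every admissible $f$ there is a possibly empty family of balls $B(\hat x_i,1)$ such that the restrictions $f_i$ of $f$ to these balls have masses $m_i>0$, barycenters $x_i$ and variances $v_i:=m_i^{-1}\int|y-x_i|^2df_i$ with the following properties:
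\begin{itemize}
\item[(i)] $|x_i-\hat x_i|^2+v_i\le C\kappa$, and $|x_i-x_j|\ge(1-o(1))d$ for $i\ne j$;
\item[(ii)] $D_f^0>\kappa$ outside the balls $B(x_i,R)$;
\item[(iii)] $m_jw(x_i-x_j)\le C\kappa m_i$ whenever $0<|x_i-x_j|\le2d$.
\end{itemize}
\end{lemma}

\begin{proof}
Define $R_0\le C\sqrt\kappa$ by $h(R_0)=2\kappa$, and let $m(x):=f(B(x,R_0))$. If $D_f^0(x)\le\kappa$, Markov's inequality gives $(w*f)(x)\le2m(x)$. For two such points $x,x'$ at distance $r>R_0$, it follows that
\begin{equation}\label{two}
\kappa\ge D^0_f(x)\ge h(r-R_0)\,w(r+R_0)\,\frac{m(x')}{2m(x)}.
\end{equation}
Exchanging the points if necessary, we get $h(r-R_0)w(r+R_0)\le2\kappa$. Hence either $r\le C\sqrt\kappa$ or $r\ge(1-o(1))d$. The set $\{D_f^0\le\kappa\}$ therefore splits into clusters of diameter at most $C\sqrt\kappa$. We choose one point $\hat x_i$ in each cluster. Then
\[m(\hat x_i)\le m_i\le e^{1/2}(w*f)(\hat x_i)\le4m(\hat x_i).\]
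Since $|z|^2\le Ch(z)w(z)$ on $B_1$, we have $\int|y-\hat x_i|^2df_i\le C\kappa m_i$. This proves (i) and (ii). Statement (iii) follows from (\ref{two}), because $d\sqrt\kappa\to0$.
\end{proof}

We call the $f_i$ {\em cities} and $f^{\rm rur}:=f-\sum_if_i$ the {\em rural capital}. The {\em sprawl} of city $i$ is
\[\varsigma_i:=\min\{1,\,Tv_i+u_i\},\qquad\text{where }u_i:=f^{\rm rur}(B(x_i,0.8d))/m_i .\]
The next lemma shows that sprawl is costly. It needs no bound on the capital far away.

\begin{lemma}\label{compare}
Let $\mathcal J$ be a finite set of cities, $i\in\mathcal J$, $\tilde f:=\sum_{j\in\mathcal J}m_j\delta_{x_j}$ and $0\le\zeta\le m_i/T$. For $j\in\mathcal J\setminus\{i\}$ put $\omega_j:=(m_j/m_i)\,w(|x_j-x_i|-3)$, and assume $\sum\omega_j\le T^{-1/2}$. Then
\[TD_f^\zeta\ge TD^\zeta_{\tilde f}+c\,\varsigma_i-CT\sum\omega_jv_j\qquad\text{on }B(x_i,R).\]
\end{lemma}

\begin{proof}
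Fix $x\in B(x_i,R)$ and $\vartheta=o(1)$, and let $H$ be as in Lemma \ref{deficit}. We integrate $H$ against three parts of $f$.

The function $H(x_i+\cdot)$ differs from $hw$ by $o(1)$ in $C^2$, and $h(y)w(y)\ge c|y|^2$ on $B_2$. As $x_i$ is the barycenter of $f_i$, this gives $\int H\,df_i\ge m_iH(x_i)+cm_iv_i$.

For $j\in\mathcal J\setminus\{i\}$ we have $|\nabla^2H|\le Cw(|x_j-x_i|-3)$ on $B(\hat x_j,1)$. Hence $\int H\,df_j\ge m_jH(x_j)-Cm_i\omega_jv_j$.

The rest of $f$ lies outside $B(\hat x_i,1)$, where $H(y)\ge cw(x-y)$. It contributes at least $cw(0.8d+1)m_iu_i\ge m_iu_i/T$. Altogether,
\[\int H\,d(f-\tilde f)\ge m_i\Big(c'\varsigma_i/T-C'\sum\omega_jv_j\Big)\]
with fixed constants $c',C'$. We now choose
\[\vartheta:=D^\zeta_{\tilde f}(x)+\frac{c'\varsigma_i}{2T}-2C'\sum\omega_jv_j .\]
By the hypotheses, $\vartheta=o(1)$ and $(w*\tilde f)(x)+\zeta\in[m_i/2,2m_i]$. Identity (\ref{level}) for $\tilde f$ then shows that $\int H\,df+(1-\vartheta)\zeta\ge0$, which means $D_f^\zeta(x)\ge\vartheta$.
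\end{proof}

\begin{theorem}\label{asym}
Let $n\ge1$ and let $\Delta_n$ be the maximal density of a packing of equal balls in $\R^n$. Under Assumption \ref{ass}, as $t\to\infty$,
\[M(t)=(1+o(1))\ (n/2)!\ \Delta_n\left(\frac{4}{bT\log T}\right)^{n/2}e^T .\]
\end{theorem}

\begin{proof}
The claim is $e^{-T}M(t)=(1+o(1))I\Delta_n/|B_{d/2}|$. Lemma \ref{compare} with $\mathcal J=\{i\}$ gives $D_f^0(x)\ge h(x-x_i)$ on $B(x_i,R)$. The upper bound follows from (\ref{laplace}) and Lemma \ref{cities} (i), (ii).

For the lower bound, fix $\eta>0$ and a periodic packing of balls of diameter one with density at least $\Delta_n-\eta$. Dilate its centers by $(1+\eta)d$, and give them equal masses $m\ge cKd^n$ which exhaust the endowment. For every center $x$ and $|z|\le R$,
\[D_f^{\zeta_0}(x+z)\le h(z)+CT^{-1-\eta}+2\zeta_0/m=h(z)+o(1/T).\]
We apply (\ref{laplace}) and let $\eta\to0$.
\end{proof}

\section{Rigidity of Dense Systems of Cities}

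From here on $n\in\{1,2,8,24\}$, and $\Lambda$ is $\mathbb Z$, the hexagonal lattice, $E_8$ or the Leech lattice, scaled to minimal distance one. Let $\nu$ be its covolume, $\Lambda_1$ its set of unit vectors, $N:=|\Lambda_1|$, and $G\subset O(n)$ its automorphism group. We use the following classical facts (cf.\ \citealp{conway}).
\begin{itemize}
\item $\Lambda_1$ generates $\Lambda$, and $N$ is the kissing number of $\R^n$.
\item Longer vectors of $\Lambda$ have $|\lambda|^2\ge3/2$, and the covering radius is at most $1/\sqrt2$.
\item $G$ is transitive on $\Lambda_1$, and the stabilizer of $\alpha\in\Lambda_1$ fixes only the multiples of $\alpha$.
\item Up to isometry, $E_8$ is the only even unimodular lattice in $\R^8$, and the Leech lattice is the only one in $\R^{24}$ without vectors of squared length $2$.
\end{itemize}

\begin{definition}
Let $0<\eta\le0.01$. A family $X=(X_i)$ of {\rm sites} in $\R^n$ is an {\rm $\eta$-configuration} if every point of $\R^n$ is within distance $2$ of a site and
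\[s_{ij}:=\tfrac12(|X_i-X_j|^2-1)\ge-\eta\qquad\text{for }i\ne j.\]
Distinct sites are {\rm neighbors}, $i\sim j$, if $s_{ij}\le\eta$. The {\rm geometric defect} of $i$ is
\begin{equation}\label{g}
g_i:=\min_{Q\in O(n)}\ \max_{\lambda\in\Lambda,\,|\lambda|\le2}\dist(X_i+Q\lambda,X).
\end{equation}
\end{definition}

We take $\eta$ so small that every site has at most $N$ neighbors, which is possible by compactness. If $g_i\le\eta/2$, then $i$ has exactly $N$ neighbors, namely the sites close to $X_i+Q\Lambda_1$ for a minimizing $Q$.

Given a sequence of radii $L\to\infty$, let $\Lim$ be the limit along a free ultrafilter on it. For a quantity $\Xi_i$ attached to the sites we put
\[\E\,\Xi:=\Lim\frac{\nu}{|B_L|}\sum_{X_i\in B_L}\Xi_i,\qquad \bar s:=\frac1N\,\E\sum_{j\sim i}s_{ij}.\]
Thus $c\le\E1\le C$, and $\E1=1$ for $X=\Lambda$. Boundary layers are negligible. Therefore $\E\sum_j\Xi_{ij}=\E\sum_j\Xi_{ji}$ whenever $|\Xi_{ij}|$ is bounded by a multiple of $e^{-|X_i-X_j|}$. We use this mass transport identity freely.

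\begin{lemma}\label{packing}
There are $C_0,\eta_0>0$, depending only on $n$, such that for each $\eta\le\eta_0$ there is $c>0$ with
\[\E1+n\bar s\le1+C_0\,\E\sum_{j\sim i}s_{ij}^2-c\,\E g^2\]
for all $\eta$-configurations.
\end{lemma}

\begin{proof}
{\em Dimensions $1$ and $2$.} Define $g_i'$ as in (\ref{g}) with $|\lambda|\le1$. Here every $\lambda$ with $|\lambda|\le2$ lies in $\Lambda_1$ or in $\Lambda_1+\Lambda_1$, and a copy $Q\Lambda_1$ is determined by any one of its vectors. Hence $g_i\le C\max\{g'_j:|X_j-X_i|\le2\}$. The volumes $A_i$ of the Voronoi cells satisfy $\E A=\nu$, so it suffices to prove
\begin{equation}\label{cell}
A_i/\nu\ge1+\frac nN\sum_{j\sim i}s_{ij}-C_0\sum_{j\sim i}s_{ij}^2+c\,(g'_i)^2 .
\end{equation}
For $n=1$, $A_i$ is the average of $\sqrt{1+2s_{ij}}$ over the two adjacent sites, and (\ref{cell}) follows.

Let $n=2$ and suppose first that $g_i'\le\eta_1$, a small absolute constant. The cell is then a hexagon, determined by six sites at distances $\sqrt{1+2s_k}$ and successive angles $\vartheta_k$. Its area is a smooth function of these variables. It equals $\frac14\sum\tan(\vartheta_k/2)$ for $s=0$, and its derivative in $s_k$ at the regular hexagon is $\nu/3$. Strict convexity of the tangent and Young's inequality give
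\[A_i/\nu\ge1+\tfrac13\sum s_k-C\sum s_k^2+c\sum(\vartheta_k-\pi/3)^2 .\]
If one of the six sites is not a neighbor, then $0<s_k\le2\eta_1$, so $s_k/3\ge(C+1)s_k^2$. This proves (\ref{cell}) with $C_0=C+1$.

Now suppose $g_i'>\eta_1$. In a packing of discs of diameter one, every Voronoi cell has area at least $\nu$, with equality only for the circumscribed regular hexagon \citep[Chapter III]{fejes}. By compactness, $A_i/\nu\ge1+c_1$ for all small $\eta$, with $c_1>0$ independent of $\eta$. As $\frac13\sum_{j\sim i}s_{ij}\le2\eta$ and $g'_i\le2$, (\ref{cell}) holds again.

\smallskip
{\em Dimensions $8$ and $24$.} After rescaling, \citet{viazovska} and \citet{leech} provide a radial Schwartz function $\Phi$ with $\Phi(0)=1$, $\hat\Phi(0)=\nu$, $\hat\Phi\ge0$, and $\Phi(r)\le0$ for $r\ge1$. Its zeros in $[1,\infty)$ form the set $\mathcal D$ of lengths of nonzero vectors of $\Lambda$, and those above $1$ are exactly double (cf.\ also \citealp[Lemma 2.2]{boroczky}). By Poisson summation, $\hat\Phi$ vanishes at the nonzero points of the dual lattice, and so does its gradient. Differentiating the Poisson formula for $r\Lambda$ at $r=1$ gives $\Phi'(1)=-n/N$. Hence, for a suitable $C_0$,
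\[\Phi(X_i-X_j)\le-\frac nNs_{ij}+(C_0-1)s_{ij}^2\qquad\text{for }i\sim j .\]
Choose a Schwartz function $\varphi\ge0$ of integral one such that $\hat\varphi$ is supported where $\hat\Phi\ge\nu/2$. Then $\hat\Phi\ge\frac\nu2|\hat\varphi|^2$. We apply Plancherel's theorem to the restriction of $\mathcal N:=\sum_i\delta_{X_i}-\nu^{-1}dx$ to $B_L$ and pass to the limit. This yields
\[1-\E1+\E\sum_{j\ne i}\Phi(X_i-X_j)\ge c\,\Lim\frac1{|B_L|}\int_{B_L}(\varphi*\mathcal N)^2dx .\]
For every $l\in\mathbb N$ we thus obtain the asserted inequality with $c_l\,\E\Sigma^l$ in place of $c\,\E g^2$, where $c_l>0$ and
\[\Sigma_i^l:=\sum_{X_j\ne X_k\in B(X_i,l)}\dist(|X_j-X_k|,\mathcal D)^2+\int_{B(X_i,l)}(\varphi*\mathcal N)^2dx .\]
It remains to find $l$ such that $g_i^2\le l\,\Sigma_i^l$ for all configurations and sites.

Suppose that for every $l$ there is a counterexample, with $X_i=0$. Then $\Sigma_i^l\to0$. A subsequence converges locally to a set $Y\ni0$ which spans $\R^n$, has all its distances in $\mathcal D$, and satisfies $\sum_{y\in Y}\varphi(\cdot-y)=1/\nu$. All squared distances in $\nu^{-1/n}Y$ are even integers. So $Y$ generates a lattice $\Lambda'$ for which $\nu^{-1/n}\Lambda'$ is even, and the covolume of $\Lambda'$ is at least $\nu$. The periodic function $\sum_{y\in\Lambda'}\varphi(\cdot-y)$ is at least $1/\nu$ and has mean at most $1/\nu$. Hence $Y=\Lambda'$, with covolume $\nu$, and therefore $Y=Q\Lambda$ for some $Q\in O(n)$.

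For large $l$ in the subsequence there are thus sites close to all $Q\lambda$ with $|\lambda|\le2$. Their mutual distances, and hence their inner products, differ from those in $\Lambda$ by $O((\Sigma_i^l)^{1/2})$. Polar decomposition matches a basis among them with a rotated copy of the corresponding lattice vectors, up to the same error. The other sites are determined by their inner products with this basis. So $g_i^2\le C\Sigma_i^l$, a contradiction for $l>C$.
\end{proof}

Next we show that, on average and to first order, a configuration differs from $\Lambda$ only by a dilation. Let the sites carry masses $m_i\ge0$. Put $a_{ij}:=\log(m_j/m_i)$ if $m_im_j>0$, and $a_{ij}:=0$ otherwise. Let $q_i\in[0,1]$ be numbers with $q_i\ge\min\{1,g_i+\max_{j\sim i}|a_{ij}|\}$, and with $q_i=1$ if $m_i=0$. We define
\[\bar q_i:=\sup_jq_je^{-|X_i-X_j|},\qquad\text{so that}\quad\bar q_j\le e^{|X_i-X_j|}\bar q_i,\quad\E\bar q^2\le C\,\E q^2 .\]

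Fix a minimizer $Q_i$ in (\ref{g}) for every site. A {\em frame} at $i$ is a pair $F=(i,Q)$ with $Q\in Q_iG$. For quantities depending on a frame, $\E$ includes the average over the $|G|$ frames of each site. Given $F'=(j,Q')$ and $\lambda\in\Lambda$, we write $F\to_\lambda F'$ if
\[\max\{|Q'-Q|,\ |X_j-X_i-Q\lambda|,\ |X_j-X_i-Q'\lambda|\}<r_* .\]
The constant $r_*<1/4$ is so small that $F$ and $\lambda$ determine $F'$. The relation is equivalent to $F'\to_{-\lambda}F$. It is thus a partial bijection of the frames, and it preserves $\E$. If $F\to_\lambda F'$, we put
\[U(F,\lambda):=Q^{-1}(X_j-X_i)-\lambda,\qquad\Theta(F,\lambda):=Q^{-1}Q'-{\rm Id},\]
and let $a(F,\lambda)$ be $a_{ij}$ truncated to $[-1,1]$. If no $F'$ exists, all three are zero.

\begin{lemma}\label{frames}
For fixed $\eta$ there are constants $C_1\ge1$ and $C$ such that for all $\lambda\in\Lambda\setminus\{0\}$:
\begin{itemize}
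\item[(i)] For every frame $F$ at $i$, each of $|U(F,\lambda)|$, $|\Theta(F,\lambda)|$, $|a(F,\lambda)|$ is at most $\bar q_ie^{C_1|\lambda|}$. If this number is less than one, then $F'$ exists and $a(F,\lambda)=a_{ij}$.
\item[(ii)] $\E\,a(F,\lambda)=0$ and $|\E\,U(F,\lambda)-\bar s\lambda|\le e^{C|\lambda|}\,\E q^2$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $\epsilon:=e^2\bar q_i$ be small and $\alpha\in\Lambda_1$. There is a neighbor $j$ within $\epsilon$ of $X_i+Q\alpha$, and $g_j,|a_{ij}|\le\epsilon$. For $\alpha'\in\Lambda_1$, some site lies within $\epsilon$ of $X_i+Q(\alpha+\alpha')$. It is a neighbor of $j$, so it lies within $\epsilon$ of $X_j+Q_j\Lambda_1$. Hence $Q_j^{-1}Q$ maps each vector of $\Lambda_1$ to within $3\epsilon$ of a vector of $\Lambda_1$. The induced map of $\Lambda_1$ preserves inner products, since these take finitely many values, and so it extends to an element of $G$. This gives a frame $(j,Q')$ with $|Q'-Q|\le C\epsilon$.

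We write $\lambda$ as a sum of $k\le C|\lambda|$ unit vectors and repeat this step. Each step increases $\bar q$ by at most the factor $e^2$. All accumulated errors are therefore at most $Ck^2e^{2k}\bar q_i$, as long as this number is small. For large $C_1$, this proves (i) when $\bar q_ie^{C_1|\lambda|}<1$. Otherwise the bounds are trivial.

(ii) Write $\bar U,\bar\Theta,\bar a$ for the means, and $\approx$ for equality up to $e^{C|\lambda|}\E q^2$. Replacing $Q$ by $QO$ with $O\in G$ gives $\bar U(O\lambda)=O\bar U(\lambda)$. The choice $O=-{\rm Id}$ shows that $\bar a$ and $\bar\Theta$ are even in $\lambda$. Reversing the relation gives $\bar a(-\lambda)=-\bar a(\lambda)$ and $\bar\Theta(-\lambda)=\bar\Theta(\lambda)^\top$. Hence $\bar a=0$. Since $\Theta+\Theta^\top=-\Theta^\top\Theta$, we also get $\bar\Theta(\lambda)\approx0$.

Frames with $\bar q_i\ge e^{-C|\lambda|}$ have total weight $\approx0$. For the other frames, if $C$ is large, (i) shows that a step by $-\lambda$ is possible, and that there are $F',F''$ with $F\to_\lambda F'\to_\alpha F''$ and $F\to_{\lambda+\alpha}F''$. Then
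\[U(F,\lambda+\alpha)=U(F,\lambda)+U(F',\alpha)+\Theta(F,\lambda)\alpha+\Theta(F,\lambda)U(F',\alpha).\]
Taking means, we get $\bar U(\lambda+\alpha)\approx\bar U(\lambda)+\bar U(\alpha)$. By the properties of $G$, $\bar U(\alpha)=u\alpha$ with one number $u$ for all $\alpha\in\Lambda_1$. The neighbor $j$ reached by the step $\alpha$ has $s_{ij}=\alpha\cdot U(F,\alpha)+|U(F,\alpha)|^2/2$, so $u=\bar s+O(\E q^2)$. Summing along a path of at most $C|\lambda|$ steps completes the proof.
\end{proof}

\section{The Productivity Optimum - Exact Optimality of the Lattice}

We fix a small $\eta\le\eta_0$, depending only on $n$, which is specified in the proof of Theorem \ref{main}. Let
\[\gamma:=\tfrac15\min\{b,\tfrac25\},\qquad\theta:=NTw(d).\]
We restrict $d$ to the subinterval of (\ref{range}) on which $n/2\le\theta d^2\le2n$. Then $\theta$ is of order $1/\log T$. We also fix a smooth radial function $0\le\psi\le1$ which equals one on $B_{0.8}$ and vanishes outside $B_{0.9}$.

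We begin with one city in a deformed lattice. Let $\bu=(U_\lambda,a_\lambda)_{\lambda\in\Lambda\setminus\{0\}}$ range over the set $|U_\lambda|\le|\lambda|/d^2$, $|a_\lambda|\le1$, and let $U_0=0$, $a_0=0$. Put
\[y_\lambda:=d(\lambda+U_\lambda),\qquad f_\bu:=\sum_{\lambda\in\Lambda}e^{a_\lambda}\delta_{y_\lambda},\qquad\chi_\bu(z):=\frac{\psi(z/d)}{\sum_\lambda\psi((z-y_\lambda)/d)}\]
for $|z|\le0.9d$, where the denominator is at least one. For $0\le\rho\le3/T$ we define
\[\V(\bu,\rho):=\frac1I\int_{B_{0.9d}}\chi_\bu\exp\big(-TD^{\rho/T}_{f_\bu}\big)dz,\qquad S(\bu):=T\sum_{\lambda\in\Lambda_1}e^{a_\lambda}w(y_\lambda).\]
Note that $S(0)=\theta$. Let $\partial_\lambda$ be the gradient in $(U_\lambda,a_\lambda)$. For a function $\Xi(\bu)$, let $\|\Xi\|$ be the supremum of $|\Xi|$, $e^{|\lambda|^2}|\partial_\lambda\Xi|$ and $e^{|\lambda|^2+|\lambda'|^2}|\partial_\lambda\partial_{\lambda'}\Xi|$ over all $\bu,\lambda,\lambda'$. The product and chain rules give
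\[\|\Xi\,\Xi'\|\le4\|\Xi\|\|\Xi'\|,\qquad\|e^{-\Xi}\|\le(1+\|\Xi\|)^2\sup e^{-\Xi}.\]
We have $0\le S\le C\theta$ and $\|e^{-S}\|\le T^{o(1)}$.

\begin{lemma}\label{model}
For $k=0,1,2$ we have $\|(-\partial_\rho)^k\V(\cdot,\rho)-e^{-S}\|\le T^{-4\gamma}$. The same holds if the integral defining $\V$ is restricted to $B_R$.
\end{lemma}

\begin{proof}
Let $\sigma_\lambda:=e^{a_\lambda}w(y_\lambda)e^{y_\lambda\cdot z}$ and $\sigma_\infty:=\rho/(Tw(z))$. The deficit $D=D^{\rho/T}_{f_\bu}(z)$ satisfies
\begin{equation}\label{expand}
D=h(z)+\frac{\sum_{\lambda\ne0}\sigma_\lambda\,(h(y_\lambda-z)-h(z))+\sigma_\infty(1-h(z))}{1+\sum_{\lambda\ne0}\sigma_\lambda+\sigma_\infty}.
\end{equation}
With $Z:=(w*f_\bu)(z)+\rho/T$, we have $T\partial_\rho D=(1-D)/Z$ and $T\partial_\rho^2D=-2(1-D)/(TZ^2)$. Each derivative $\partial_\lambda$ of $\sigma_\lambda$ or of $1-h(y_\lambda-z)$ costs at most a factor $Cd^2|\lambda|$.

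Let $|z|\le R$. Uniformly in $\lambda\ne0$,
\[\|\sigma_\lambda\|\le T^{-(1-o(1))|\lambda|^2},\qquad\|1-h(y_\lambda-z)\|\le T^{-(b-o(1))|\lambda|^2}.\]
Moreover $\|e^{y_\lambda\cdot z}-1\|\le CdR$ for $\lambda\in\Lambda_1$, $h(z)\le CR^2$ and $\sigma_\infty\le CT^{-2}$. The vectors with $|\lambda|>1$ contribute at most $T^{-3/2+o(1)}$ to (\ref{expand}). Therefore
\[\|TD-Th(z)-S\|+\|T\partial_\rho D-1\|+\|T\partial_\rho^2D\|\le T^{-5\gamma+o(1)}.\]
Together with (\ref{laplace}), this gives the bound $T^{-5\gamma+o(1)}$ for the integral over $B_R$.

Let $R\le|z|\le0.9d$. Then $\sigma_\lambda\le T$ for all $\lambda$, and
\begin{equation}\label{tail}
\sigma_\lambda\le Ce^{-d^2|\lambda|^2/6}\qquad\text{for }|\lambda|\ge3 .
\end{equation}
So $D$ and its two derivatives in $\rho$ have norm at most $T^C$. All atoms are at distance at least $R$ from $z$, whence $TD\ge Th(R)\ge cT^{1/5}$. This region thus contributes less than any power of $T$.
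\end{proof}

The candidate for the optimum is $f_*:=m_*\sum_{\lambda\in\Lambda}\delta_{d\lambda}$ with $m_*:=K\nu d^n$. By Assumption \ref{ass}, $\rho_*:=T\zeta_0/m_*\le1/T$. We put
\[\V_*:=\V(0,\rho_*),\qquad\varpi:=-\rho_*\partial_\rho\V(0,\rho_*),\qquad W:=\V(\cdot,\rho_*)-e^{-S},\]
and $W':=\sum_{\lambda\ne0}\lambda\cdot\nabla_{U_\lambda}W(0)$. Then $\V_*=1+o(1)$, $\varpi=(1+o(1))\rho_*$ and $W'=O(T^{-4\gamma})$. The number $\varpi$ will serve as the shadow price of the endowment.

\begin{lemma}\label{spacing}
We can choose $d$ such that $\theta d^2=n+o(1)$ and
\begin{equation}\label{foc}
\theta d^2e^{-\theta}+W'=n(\V_*-\varpi).
\end{equation}
\end{lemma}

\begin{proof}
The value $J(d):=e^{-T}\langle P_{f_*}\rangle$ is a smooth function of $d$. For small $u$ and $\bu=(u\lambda,0)_\lambda$, the translates of $\chi_\bu$ by $(1+u)d\Lambda$ form a partition of unity. Hence
\[J((1+u)d)=\frac{I\,\V(\bu,(1+u)^{-n}\rho_*)}{\nu d^n(1+u)^n}.\]
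Differentiating at $u=0$, we get
\[\nu d^{n+1}J'(d)/I=\theta d^2e^{-\theta}+W'-n(\V_*-\varpi)=\theta d^2-n+o(1).\]
So $J'$ changes sign on our interval, and we let $d$ be one of its zeros.
\end{proof}

We keep this $d$ and consider an arbitrary admissible $f$. Its cities give sites $X_i:=x_i/d$. We add a maximal family of {\em empty sites}, each at distance at least $2$ from all other sites, and set $x_i:=dX_i$ and $m_i=\varsigma_i:=0$ for them. By Lemma \ref{cities}, the result is an $\eta$-configuration. We define
\begin{equation}\label{q}
q_i:=\min\Big\{1,\ g_i+\max_{j\sim i}|a_{ij}|+\sqrt{\varsigma_i}\Big\},\qquad S_i:=T\sum_{j\sim i}e^{a_{ij}}w(x_i-x_j).
\end{equation}
An empty site has no neighbors and has $q_i=1$.

Let $\chi_i(x):=\psi((x-x_i)/d)/\sum_j\psi((x-x_j)/d)$ where the denominator is positive. Elsewhere, let $\chi_i$ be the indicator function of the Voronoi cell of $x_i$. This is a partition of unity almost everywhere, with $\chi_i=1$ on $B(x_i,R)$ and $\chi_i=0$ outside $B(x_i,2d)$. We choose the radii in $\E$ such that the balls $B_{dL}$ realize the upper limit $\langle P_f\rangle$. Then
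\begin{equation}\label{ratio}
\frac{\langle P_f\rangle}{\langle P_{f_*}\rangle}=\frac{\E V}{\V_*},\qquad\text{where }V_i:=\frac1I\int\chi_i\exp(-TD_f^{\zeta_0})\,dx .
\end{equation}

\begin{lemma}\label{site}
For every site $i$ and every frame $F=(i,Q)$,
\[\begin{split}V_i\le{}&(1-c\varsigma_i)e^{-S_i}+W(0)+\sum_{\lambda\ne0}\partial_\lambda W(0)\cdot\big(U(F,\lambda),a(F,\lambda)\big)\\&+\varpi\Big(\frac{m_i}{m_*}-1\Big)+T^{-\gamma}\bar q_i^2 .\end{split}\]
\end{lemma}

\begin{proof}
{\em Case 1: $\bar q_i\ge T^{-\gamma}$.} The last term is at least $T^{-3\gamma}$, and the three terms before it are at least $-CT^{-4\gamma}$. It suffices to show
\[V_i\le(1-c\varsigma_i)e^{-S_i}+CT^{-4\gamma}.\]
By Lemma \ref{cities} (ii), $V_i$ is smaller than any power of $T$ for an empty site. For a city, the same holds for the part of the integral outside $B(x_i,R)$. Inside this ball we use Lemma \ref{compare} with $\zeta=0$ and with $\mathcal J$ consisting of $i$ and its neighbors. By Lemma \ref{cities}, both $\sum\omega_j$ and $T\sum\omega_jv_j$ are at most $T^{-1+o(1)}$. Formula (\ref{expand}) applies to $\tilde f$, with at most $N$ weights $\sigma_j\le C\kappa$. It gives $TD^0_{\tilde f}(x_i+z)=Th(z)+S_i+O(T^{-4\gamma})$ for $|z|\le R$, and the claim follows from (\ref{laplace}).

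\smallskip
{\em Case 2: $\bar q_i<T^{-\gamma}$.} We prove the estimate with any $\epsilon\in(\bar q_i,T^{-\gamma})$ in place of $\bar q_i$. Let $\ell:=\log(1/\epsilon)/(2C_1)\ge c\log T$. By Lemma \ref{frames} (i), each $\lambda$ with $|\lambda|\le\ell$ leads from $F$ to a site $j=j(\lambda)$, with $|U|,|a|\le\sqrt\epsilon$. Since $q_j\le\epsilon e^{|\lambda|+1}<1$, this site is a city, and
\begin{equation}\label{clean}
Tv_j+u_j\le\epsilon^2e^{2|\lambda|+2}.
\end{equation}
Let $\mathcal J$ be the set of these cities, and let $\tilde f$ be as in Lemma \ref{compare}. Every point of $B(x_i,(\ell-1)d)$ is within $0.75d$ of some $x_j$ with $j\in\mathcal J$, so this ball contains no other site.

Let $\bu$ have the entries $(U(F,\lambda),a(F,\lambda))$ for $|\lambda|\le\ell$, and zero beyond. Then $S(\bu)=S_i$ and $\chi_i(x_i+Qz)=\chi_\bu(z)$, extended by zero for $|z|>0.9d$. Put
\[\rho:=\min\{T\zeta_0/m_i,\,3\rho_*\},\qquad\zeta:=\rho m_i/T\le\zeta_0 .\]
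Replacing $\zeta_0$ by $\zeta$ can only increase $V_i$. By (\ref{tail}),
\begin{equation}\label{complete}
\big|D^\zeta_{\tilde f}(x_i+Qz)-D^{\rho/T}_{f_\bu}(z)\big|\le\sum_{|\lambda|>\ell}\sigma_\lambda\le T^{-2}\epsilon^2\qquad\text{for }|z|\le0.9d .
\end{equation}

We now compare $f$ with $f_\bu$ at $x=x_i+Qz$. For $|z|\le R$, Lemma \ref{compare} applies, since $\omega_{j(\lambda)}\le T^{-(1-o(1))|\lambda|^2}$. With (\ref{clean}) and (\ref{complete}) it yields
\begin{equation}\label{inner}
TD_f^\zeta(x)\ge TD^{\rho/T}_{f_\bu}(z)+c\varsigma_i-T^{-1/2}\epsilon^2 .
\end{equation}

For $R<|z|\le0.9d$ we use (\ref{level}) with $\vartheta:=D^\zeta_{\tilde f}(x)$. The atom at $x_i$ alone gives $1-\vartheta\ge ce^{-(1+b)d^2/2}$. As $\ell\to\infty$, it follows that $H\ge0$ outside $B(x_i,(\ell-2)d)$. On $B(x_{j(\lambda)},0.8d)$ we have $|H|+|\nabla^2H|\le Ce^{-|\lambda|^2}$. Taylor's formula for the cities in $\mathcal J$, the trivial bound for the rural capital, and (\ref{clean}) give
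\[\int H\,d(f-\tilde f)\ge-Cm_i\sum_{|\lambda|\le\ell}e^{-|\lambda|^2}(v_{j(\lambda)}+u_{j(\lambda)})\ge-Cm_i\epsilon^2 .\]
Since $(w*f)(x)\ge m_iT^{-2}$, we get $D_f^\zeta(x)\ge\vartheta-CT^2\epsilon^2$. We also know that $D_f^\zeta(x)>\kappa$. The mean value theorem and (\ref{complete}) therefore give
\begin{equation}\label{outer}
\exp(-TD_f^\zeta(x))\le\exp\big(-TD^{\rho/T}_{f_\bu}(z)\big)+CT^3e^{-T\kappa}\epsilon^2 .
\end{equation}
By Lemma \ref{model}, the ball $B_R$ contributes $1+o(1)$ to $\V(\bu,\rho)$. Integrating (\ref{inner}) and (\ref{outer}), we obtain
\begin{equation}\label{atomic}
V_i\le\V(\bu,\rho)-c\varsigma_i+CT^{-1/2}\epsilon^2 .
\end{equation}

Next we claim that
\begin{equation}\label{price}
\V(\bu,\rho)-\V(\bu,\rho_*)\le\varpi(m_i/m_*-1)+T^{-1/2}\epsilon^2 .
\end{equation}
This is trivial for $\xi=0$, so let $\xi>0$. If $\rho=3\rho_*$, the left-hand side is $-(2+o(1))\rho_*\le-\varpi$. Otherwise $\rho=\rho_*m_*/m_i$. By Lemma \ref{model} and Lemma \ref{frames} (i), the left-hand side is then at most
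\[-\frac{\varpi}{\rho_*}(\rho-\rho_*)+T^{o(1)}\epsilon\,|\rho-\rho_*|+(\rho-\rho_*)^2 .\]
The first term equals $\varpi(m_i/m_*-1)-\frac{\varpi}{\rho_*\rho}(\rho-\rho_*)^2$, and $\frac{\varpi}{\rho_*\rho}\ge T/4$. Young's inequality proves (\ref{price}).

Finally, $\V(\bu,\rho_*)=e^{-S_i}+W(\bu)$. The first order Taylor expansion of $W$ at $0$ has error at most
\[C\|W\|\Big(\sum_{\lambda\ne0}e^{-|\lambda|^2}\epsilon\,e^{C_1|\lambda|}\Big)^2\le CT^{-4\gamma}\epsilon^2 .\]
Extending its linear term to $|\lambda|>\ell$ costs $C\|W\|\sum_{|\lambda|>\ell}e^{-|\lambda|^2}\le T^{-4\gamma}\epsilon^2$. Together with (\ref{atomic}) and (\ref{price}), this completes the proof.
\end{proof}

\begin{theorem}\label{main}
Let $n\in\{1,2,8,24\}$. There are $t_0,c>0$, depending only on $n$ and $\varepsilon/\mu$, such that the following holds for $t\ge t_0$ under Assumption \ref{ass}. For a number $d$ with
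\[d^2=2\log t+2\log\log t+O(1),\]
the measure $f_*$ which places the mass $K\nu(\varepsilon d)^n$ at each point of $\varepsilon d\Lambda$ maximizes mean productivity among all admissible measures. More precisely, every admissible $f$ satisfies
\begin{equation}\label{stable}
\langle P_f\rangle\le\langle P_{f_*}\rangle\Big(1-c\,\E g^2-\frac{c}{\log t}\,\E q^2\Big),
\end{equation}
with the defects (\ref{g}) and (\ref{q}) of its sites. Every maximizer which is periodic under a lattice of rank $n$ is the image of $f_*$ under an isometry, up to a constant factor if $\xi=0$.
\end{theorem}

\begin{proof}
We first estimate $e^{-S_i}$. For $i\sim j$ let $y_{ij}:=a_{ij}-d^2s_{ij}$, so that $S_i=\frac1N\sum_{j\sim i}\theta e^{y_{ij}}$. Lemma \ref{cities} (iii) gives $y_{ij}\le C\log d$, and it shows that the $a_{ij}$ with $i\sim j$ are bounded. Put $\Psi(y):=\exp(-\theta e^y)$ and $\Omega(y):=\min\{y^2,|y|\}$. With an absolute constant $c_0>0$,
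\[\Psi(y)\le e^{-\theta}-\theta e^{-\theta}y-c_0\theta\,\Omega(y)\qquad\text{for }y\le C\log d .\]
For $y\le\log(1/\theta)$ this holds because $\Psi$ is concave there and $\Psi''\le-\theta/4$ on $[-1,1]$. For larger $y$, the left-hand side is at most $1/e$ and the right-hand side is $1-o(1)$.

We apply Jensen's inequality with $N$ terms, using the value $0$ in place of $\theta e^{y_{ij}}$ for each missing neighbor. A neighbor can be missing only if $g_i>\eta/2$. With $\Omega_i:=\frac1N\sum_{j\sim i}\Omega(y_{ij})$ we get
\[e^{-S_i}\le e^{-\theta}-\frac{\theta e^{-\theta}}N\sum_{j\sim i}y_{ij}-c_0\theta\,\Omega_i+\frac{4\theta}{\eta^2}\,g_i^2 .\]

We insert this into Lemma \ref{site} and take means. The terms $a_{ij}$ cancel by antisymmetry. By Lemma \ref{frames} (ii), the sum over $\lambda$ has mean $W'\bar s+O(T^{-4\gamma}\E q^2)$. Admissibility gives $\E m\le m_*$. Using $\V_*=e^{-\theta}+W(0)$ and (\ref{foc}), we arrive at
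\begin{equation}\label{sum}
\begin{split}\E V\le{}&(\V_*-\varpi)(\E1+n\bar s)+\varpi-c_0\theta\,\E\Omega-c\,\E[\varsigma e^{-S}]\\&+\frac{4\theta}{\eta^2}\,\E g^2+CT^{-\gamma}\,\E q^2 .\end{split}
\end{equation}

Since $\max\{|y_{ij}|,|y_{ji}|\}=|a_{ij}|+d^2|s_{ij}|$, we have
\begin{equation}\label{bond}
\E\sum_{j\sim i}\Omega\big(|a_{ij}|+d^2|s_{ij}|\big)\le2N\,\E\Omega .
\end{equation}
For $|s|\le\eta$ and $d^2\ge1/\eta$, the bound $\theta d^2\ge1/2$ gives $s^2\le2\eta\theta\,\Omega(d^2s)$. Hence $\E\sum_{j\sim i}s_{ij}^2\le4N\eta\theta\,\E\Omega$. We now require $16NC_0\eta\le c_0$, which is possible because $C_0$ and $c_0$ do not depend on $\eta$. As $\V_*-\varpi\to1$ and $\theta\to0$, Lemma \ref{packing} turns (\ref{sum}) into
\[\E V\le\V_*-c\,\E g^2-\tfrac12c_0\theta\,\E\Omega-c\,\E[\varsigma e^{-S}]+CT^{-\gamma}\,\E q^2 .\]

If $S_i>1$, then some $y_{ij}\ge1$. Thus $\varsigma_i\le e\,\varsigma_ie^{-S_i}+N\Omega_i$ for all $i$, and (\ref{bond}) yields
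\[\E q^2\le C\big(\E g^2+\E\Omega+\E[\varsigma e^{-S}]\big).\]
Since $T^{-\gamma}=o(\theta)$, we conclude that $\E V\le\V_*-c\,\E g^2-c\theta\,\E q^2$. By (\ref{ratio}), this is (\ref{stable}). The formula for $d$ follows from $NTd^2w(d)=n+o(1)$.

Finally, let $f$ be a periodic maximizer. Its cities and empty sites can be chosen periodic under a sufficiently sparse sublattice of its periods. Then $\E q^2=0$ means $q_i=0$ for all $i$. So there are no empty sites, and by Lemma \ref{frames} (i) the cities form a copy of $d\Lambda$ and have equal masses. All $v_i$ and $u_i$ vanish, and the balls $B(x_i,0.8d)$ cover $\R^n$. Hence $f$ consists of these atoms only. If $\xi>0$, mean productivity increases strictly with their common mass, which must therefore be $m_*$.
\end{proof}

\begin{remark}
{\rm The theorem also describes the golden rule of the original model, that is, the largest mean net output $\langle P(k)p(k)-\delta k\rangle$ over bounded $k\ge0$, for $A_0=1$ and fixed $\xi,\delta>0$. Let $n\in\{1,2,8,24\}$. Assume that $k\le\phi(k)\le k+a_0$ for $k\ge0$, and that $p$ is nonnegative and nondecreasing on $[0,\infty)$ with limit $M_p\in(0,\infty)$. Let $M_0(t)$ be the value of $M(t)$ for $\xi=0$. Then net output is at most $M_pM_0(t)$.

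Conversely, let $\tilde f$ be a sufficiently fine mollification of the optimal lattice for $\xi=0$ and $K=1$, and take $k=e^{T/2}\tilde f+e^{T/4}$. Since $\Gamma_\varepsilon*\tilde f\ge1/T$, the exponent in (\ref{P}) differs by $O(T^2e^{-T/4})$ from that of $\tilde f$ with $\xi=0$. Also $p(k)\to M_p$ uniformly, and $\delta\langle k\rangle=o(M_0(t))$. So the golden rule output is $(1-o(1))M_pM_0(t)$. By (\ref{stable}) with $\xi=0$, whenever capital stocks $k$ attain it up to a factor $1-o(1)$, the sites of $\phi(k)\,dx$ satisfy $\E g^2\to0$.}
\end{remark}

In economic terms, the spillover (\ref{P}) alone makes a single tier of central places optimal at late dates, when capital is not too scarce. No transport costs or indivisibilities are needed. The narrow average contracts each city to a point. The wide average keeps the cities apart and equalizes their sizes, because a small city loses more from a large neighbor than the large one gains. The spacing $\varepsilon\sqrt{2\log t}$ depends to leading order only on the range of the wide average, and it grows without bound. Our threshold $t_0$ is not explicit. We leave open the optimum at early dates, the case of scarce capital, the exact optimum in the other dimensions, and the question of whether optimal Ramsey paths follow the slowly expanding lattice.

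\end{document}
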